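\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Optimal Error of Local Cholesky Factor Interpolation\\ on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{pi}Cholesky method predicts each entry of the Cholesky factor of $H+\lambda I$ from the same entry of $g$ exact factors. We determine how much a better predictor can gain when $H=X^TX$ comes from $d$ independent Gaussian features on $n$ samples, with a common well-conditioned covariance, as $d$ and $n$ grow proportionally and the shifts stay fixed. Each prediction may be an arbitrary function of $o(d/\log d)$ adaptively chosen entries of $H$ and the exact factors, or of $o(d)$ prescribed entries. We prove that no such rule has asymptotically smaller mean-squared error than a linear rule that reads one position. For white data we give this rule explicitly, express its error as an integral of squared Blaschke products, and show that $\rho d$ entries per prediction suffice to beat it for any $\rho>0$. We also find the best possible decay of the limiting error in $g$ for white data with $d/n\to\gamma<1$. For $\gamma=1/4$ and $\lambda\in(0,1)$, the root mean-squared error falls by a factor of about $0.077$ per exact factor, while polynomial fits cannot do better than $0.38$.
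\end{abstract}

\section{Introduction}

Cross-validation for ridge regression solves linear systems with the matrix $H+\lambda I$ for many values of $\lambda$, and each Cholesky factorization costs $\mathcal O(d^3)$ operations. Kuang, Gittens and Hamid~\cite{KGH} proposed to factorize at only $g$ values and to fit a polynomial in $\lambda$ to each entry of the factor. Their method, \textit{pi}Cholesky, then spends $\mathcal O(g)$ operations per entry on every further factor. There are three natural ways to seek more accuracy from the same $g$ factorizations:

\smallskip\noindent\textbf{a}-- Fit a nonlinear model to each entry, such as a rational function with free poles.

\smallskip\noindent\textbf{b}-- Let each prediction consult other entries, such as the pivots, its neighbors, or entries found by an adaptive search.

\smallskip\noindent\textbf{c}-- Add a low-rank correction computed from all the data.

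\smallskip
Our goal is to find the limit of these ideas. We study data with independent, identically distributed Gaussian features of well-conditioned covariance, with $d$ proportional to $n$ and with fixed shifts. As in~\cite{KGH}, we measure the error of the factor in the Frobenius norm.

In this setting the first two ideas gain nothing asymptotically over the best choice of linear weights, as long as each prediction reads $o(d/\log d)$ entries, or $o(d)$ entries chosen in advance (Theorem~\ref{thm:main}). For comparison, refactorizing costs $\mathcal O(d)$ operations per entry. A correction of rank $o(d)$ to any such rule of bounded error gains nothing either (Theorem~\ref{thm:lowrank}). For white data we compute the optimal weights and error (Theorem~\ref{thm:white}), show that the bound $o(d)$ is sharp (Theorem~\ref{thm:sharp}), and, when $d/n\to\gamma<1$, find the optimal gain per exact factor (Theorem~\ref{thm:rate}).

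The main idea is to construct a flow on the space of data sets. It moves the entry being predicted while keeping exactly fixed every number that the predictor reads. The predictor cannot notice the flow, however it chooses its reads and however many digits it uses.

\section{Related Work}

The analysis in~\cite{KGH} is an upper bound for quadratic fits, in terms of a third-derivative quantity that is not evaluated. We know of no published lower bound for interpolating these factors. The ridge path can also be computed without interpolating factors, through the SVD or by sketching~\cite{MN,WP}. Our results do not restrict such methods.

For \emph{linear} observations of a Gaussian process, it is classical that linear prediction is optimal and that choosing a fixed number of observations adaptively does not help~\cite{TWW}. Optimal interpolation with the Szeg\H{o} kernel, which we use for white data, is also classical; see~\cite{Larkin}. Our observations are nonlinear functions of Gaussian data, so these results do not give the lower bound.

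The closest probabilistic results concern entries of Wishart matrices. O'Rourke, Renfrew and Soshnikov~\cite{ORS} show that a fixed number of entries of a smooth function of $H$ converge to independent Gaussians. This suggests our answer, but convergence in distribution does not control predictors that use exact values. Brennan, Bresler and Huang~\cite{BBH} prove convergence in total variation for suitable prescribed sets of entries of $H$. Such a comparison with independent Gaussians already fails for a principal block with $\gg n^{2/3}$ entries~\cite{BDER,JL}, well inside our range. Our argument is instead a version of the van Trees inequality~\cite{GL}, applied along curves on which the observations are constant. Wishart inputs have also been used to design average-case optimal iterative solvers~\cite{PS} and to prove lower bounds for matrix-vector queries~\cite{BHSW}.

\section{Local Interpolation Framework}

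\subsection{Preliminaries}

Let $Z=[z_1,\dots,z_d]$ be an $n\times d$ matrix with independent $N(0,1/n)$ entries. Let $\Sigma$ be a deterministic symmetric $n\times n$ matrix with eigenvalues in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The design matrix is $X=\Sigma^{1/2}Z=[x_1,\dots,x_d]$. This is a Gaussian model of random features whose kernel matrix is proportional to $\Sigma$. The data are \emph{white} if $\Sigma=I$. Put $H=X^TX$, and let $L(\mu)$ be the lower-triangular Cholesky factor of $H+\mu I$.

Throughout, $n\to\infty$ and $d/n\to\gamma\in(0,\infty)$. The nodes $\lambda_1,\dots,\lambda_g$, with $g\ge1$, and the target $\lambda$ are fixed, positive and distinct. We set $\lambda_0=\infty$ and $\Lambda=\{\lambda_0,\dots,\lambda_g,\lambda\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Define
\[
K_l=\sum_{r<l}x_rx_r^T,\qquad P_l(\mu)=\mu\,\Sigma^{1/2}(K_l+\mu I)^{-1}\Sigma^{1/2},\qquad P_l(\infty)=\Sigma,
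\]
and let $a_l(\mu)=P_l(\mu)z_l$ and $F_{kl}(\mu)=z_k^Ta_l(\mu)$. The matrix $P_l(\mu)$ depends only on $z_1,\dots,z_{l-1}$ and has norm at most $\sigma_+$. Applying the Woodbury identity to the Schur complement of the first $l-1$ rows and columns gives
\begin{equation}\label{eq:entries}
H_{kl}=F_{kl}(\infty),\qquad L_{ll}(\mu)^2=\mu+F_{ll}(\mu),\qquad L_{kl}(\mu)=\frac{F_{kl}(\mu)}{L_{ll}(\mu)}\quad(k>l).
\end{equation}
We need three deterministic quantities:
\begin{gather}
\beta_l(\mu)=\Big(\mu+\tfrac1n\E\tr P_l(\mu)\Big)^{1/2},\qquad
\Gamma_l=\Big(\tfrac1n\E\tr P_l(\mu)P_l(\mu')\Big)_{\mu,\mu'\in\Lambda},\notag\\
v_l=\min_{w\in\mathbb R^{g+1}}\ \frac1n\,\E\Big\|P_l(\lambda)-\sum_{s=0}^gw_sP_l(\lambda_s)\Big\|_F^2.\label{eq:v}
\end{gather}
When $\Gamma_l$ is invertible, $1/v_l=(\Gamma_l^{-1})_{\lambda\lambda}$.

\subsection{Local Rules}

For $l\le k$, the \emph{cell} $(k,l)$ holds the real numbers $H_{kl},L_{kl}(\lambda_1),\dots,L_{kl}(\lambda_g)$. A \emph{$T$-probe rule} produces a lower-triangular matrix $\hat L$ by running a separate procedure for each entry $(i,j)$. The procedure reads at most $T$ cells, each chosen in light of the earlier ones, and outputs $\hat L_{ij}$. It may be randomized, may depend on $n,d,\Sigma,\Lambda,i,j$, and may evaluate arbitrary Borel functions. The rule is \emph{non-adaptive} if the choice of cells does not depend on the data.

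We call a sequence of rules \emph{local} if $T=o(d/\log d)$, or if the rules are non-adaptive and $T=o(d)$. The \emph{risk} is
\[
\R(\hat L)=\frac1d\,\E\|\hat L-L(\lambda)\|_F^2 .
\]
Since $\E\|L(\lambda)\|_F^2=d(\lambda+\tr\Sigma/n)$, this is the relative squared error up to a bounded factor.

\subsection{Linear Rules}

Given deterministic weights $w_{j0},\dots,w_{jg}$ for each column $j$, consider the one-probe rule
\begin{equation}\label{eq:linear}
\hat L_{ij}=\frac{w_{j0}H_{ij}+\sum_{s=1}^gw_{js}\,\beta_j(\lambda_s)L_{ij}(\lambda_s)}{\beta_j(\lambda)}\quad(i>j),\qquad
\hat L_{jj}=\frac{\beta_j(\lambda)}{\beta_j(\lambda_1)}L_{jj}(\lambda_1).
\end{equation}
For white data, asymptotically optimal weights can be written in terms of
\[
\zeta_t(\mu)=\frac{2\sqrt t}{\mu+1+t+\sqrt{(\mu+1+t)^2-4t}},\qquad p_t(\mu)=1-\sqrt t\,\zeta_t(\mu),\qquad \bar\beta_t(\mu)=\sqrt{\mu+p_t(\mu)},
\]
where $\zeta_t(\infty)=0$. They are listed in Algorithm~\ref{alg}. The algorithm interpolates rescaled entries by a polynomial in the variable $\zeta_{j/n}(\lambda)$, which changes from column to column.

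\begin{algorithm}[h]
\caption{Optimal local interpolation for white data}\label{alg}
\textbf{Input:} $n$, $H$, the factors $L(\lambda_1),\dots,L(\lambda_g)$, and the target $\lambda$\\
\textbf{Output:} An approximation $\hat L$ of $L(\lambda)$
\begin{algorithmic}[1]
\For{$j=1,\dots,d$}
\State Set $t=j/n$, $\zeta=\zeta_t(\lambda)$, and $\zeta_s=\zeta_t(\lambda_s)$ for $s=0,\dots,g$
\State Set $\displaystyle w_{js}=\frac{p_t(\lambda)}{p_t(\lambda_s)}\,\ell_s$, where $\displaystyle \ell_s=\prod_{r=0}^g\frac{1-\zeta_r\zeta_s}{1-\zeta_r\zeta}\ \prod_{r\ne s}\frac{\zeta-\zeta_r}{\zeta_s-\zeta_r}$
\State Fill column $j$ by \eqref{eq:linear}, with $\bar\beta_t$ in place of $\beta_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Computational Complexity}: Each target costs $\mathcal O(g^2d)$ operations for the weights and $\mathcal O(gd^2)$ for the entries. This is the same order as evaluating a \textit{pi}Cholesky fit of degree $g-1$.

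\section{Theoretical Analysis}

A lower bound has to overcome two difficulties. The probes return exact values of nonlinear functions, so there is no noise to hide a change in the data. We therefore build a vector field that preserves the probed values exactly. The probes are also adaptive, and they may bias the entry being predicted. We avoid estimating this bias by bounding only the \emph{second} derivative of the log-density along the flow. That derivative has a main term of order $n$, and the nonlinear Jacobian corrections contribute only $\mathcal O(T)$.

\subsection{Performance Limit for Local Rules}

We first record smoothness and nondegeneracy properties (Theorems~\ref{thm:tame} and~\ref{thm:nondeg}) and compute the error of linear rules (Theorem~\ref{thm:linear}). We then construct the vector field (Theorems~\ref{thm:good} and~\ref{thm:field}) and use it to bound the error of one entry (Theorem~\ref{thm:entry}). Summing over the entries shows that the least risk of a local rule is, up to $o(1)$,
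\begin{equation}\label{eq:Rn}
\R_n^*=\frac1{nd}\sum_{j=1}^d(d-j)\,\frac{v_j}{\beta_j(\lambda)^2}
\end{equation}
(Theorem~\ref{thm:main}). For white data, $\R_n^*$ converges to
\begin{equation}\label{eq:R}
\R^*=\frac1\gamma\int_0^\gamma\frac{(\gamma-t)\,p_t(\lambda)^2}{(\lambda+p_t(\lambda))(1-\zeta_t(\lambda)^2)}\ \prod_{s=0}^g\left(\frac{\zeta_t(\lambda)-\zeta_t(\lambda_s)}{1-\zeta_t(\lambda)\zeta_t(\lambda_s)}\right)^2dt
\end{equation}
(Theorem~\ref{thm:white}). Here $t$ locates a column and $\gamma-t$ is its length. Each exact factor multiplies the squared error in that column by the square of one Blaschke factor. The matrix $H$ acts as a free sample at $\lambda_0=\infty$.

\subsection{Proof of the Performance Limit}

Fix $\epsilon\in(0,\gamma)$. Call an index $l$ \emph{early} if $l\le\epsilon n$ and \emph{late} otherwise. Constants $C$ depend only on $\gamma,\sigma_\pm,\Lambda,\epsilon$, and $n$ is always large enough. Let $\mathcal D$ be the convex set $\{\|Z\|\le\sqrt\gamma+3\}$.

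We use three standard facts~\cite{Ver}. First, $\|Z\|\le\sqrt\gamma+2$ except with exponentially small probability. Second, the norm of a matrix with at most $m$ rows and columns is at most twice the maximum of its bilinear form over two fixed sets of at most $9^m$ unit vectors. Third, suppose $f$ is $C$-Lipschitz on $\mathcal D$ in the Frobenius norm and is bounded everywhere by a fixed polynomial in $n$ and $\|Z\|$. Then for each $\eta>0$ there is $c(\eta)>0$ with
\begin{equation}\label{eq:conc}
\mathbb P(|f-\E f|>\eta)\le e^{-c(\eta)n}.
\end{equation}
This is Gaussian concentration for a Lipschitz extension of $f|_{\mathcal D}$, whose mean differs from $\E f$ by an exponentially small amount. The polynomial bound will always follow directly from the definitions.

Call a smooth matrix-valued function $f(Z)$ \emph{tame} if, on $\mathcal D$,
\[
\|f\|\le C_0\qquad\text{and}\qquad\|D^rf(\Delta_1,\dots,\Delta_r)\|_F\le C_r\|\Delta_1\|_F\cdots\|\Delta_r\|_F\quad(r\ge1),
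\]
with constants independent of $n$. Write $A(\mu)=[a_1(\mu),\dots,a_d(\mu)]$.

\begin{theorem}\label{thm:tame}
For $\mu\in\Lambda$, the functions $A(\mu)$, $Z^TA(\mu)$ and $P_l(\mu)$ are tame, uniformly in $l$.
\end{theorem}

\begin{proof}
The function $Z$ and bounded constant matrices are tame. Sums, transposes and diagonal parts preserve tameness. So do products, by the product rule and the inequalities $\|UU'\|_F\le\|U\|\|U'\|_F$ and $\|U\|\le\|U\|_F$. Inversion preserves it when the inverse is bounded. Hence $H$ and $P_l(\mu)$ are tame.

For $L=L(\mu)$, both $\|L\|$ and $\|L^{-1}\|$ are bounded on $\mathcal D$. Differentiating $LL^T=H+\mu I$ gives the familiar formula
\[
DL(\Delta)=L\,\Phi\big(L^{-1}DH(\Delta)L^{-T}\big),
\]
where $\Phi$ keeps the strictly lower triangle and half the diagonal. The map $\Phi$ is a Frobenius contraction. Differentiating this formula $r-1$ times bounds $D^rL$ in terms of derivatives of $H$ and lower derivatives of $L$ and $L^{-1}$. So $L$ is tame by induction. Finally, $A(\infty)=\Sigma Z$, and block elimination gives $A(\mu)=\Sigma ZL^{-T}\operatorname{Diag}(L)$ for finite $\mu$.
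\end{proof}

\begin{theorem}\label{thm:nondeg}
For all late $l\le d$ we have $\Gamma_l\succeq C^{-1}I$. In particular $v_l\ge C^{-1}$, and the minimizing weights in \eqref{eq:v} are bounded by $C$.
\end{theorem}

\begin{proof}
We use the following known result. If the spectral distribution of $\Sigma$ converges and $l/n\to t>0$, then the spectral distribution of $K_l$ converges in probability to a deterministic law $\nu$~\cite{Sil}, and $\nu$ has a continuous density on $(0,\infty)$~\cite{SC}. This law is not concentrated at $0$, since $\tr K_l/n\ge\sigma_-t/2$ and $\|K_l\|\le C$ with high probability.

If the theorem fails, there is a subsequence on which this result applies and on which unit vectors $w^{(n)}\to w$ satisfy $w^{(n)T}\Gamma_lw^{(n)}\to0$. Put $f_w(x)=w_\infty+\sum_{\mu<\infty}w_\mu\,\mu/(x+\mu)$. Then
\[
w^{(n)T}\Gamma_lw^{(n)}\ge\frac{\sigma_-^2}{n}\,\E\tr f_{w^{(n)}}(K_l)^2\longrightarrow\sigma_-^2\int f_w^2\,d\nu .
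\]
The limit is positive because $f_w$ is a nonzero rational function. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:linear}
Uniformly in $j$, we have $\E(L_{jj}(\mu)-\beta_j(\mu))^2\to0$ for finite $\mu\in\Lambda$. If the weights in \eqref{eq:linear} are bounded, then uniformly in $i>j$,
\[
\beta_j(\lambda)\big(L_{ij}(\lambda)-\hat L_{ij}\big)=z_i^TN_jz_j+o(n^{-1/2})\ \text{ in }L^2,\qquad N_j=P_j(\lambda)-\sum_{s=0}^gw_{js}P_j(\lambda_s),
\]
and $n\,\E(z_i^TN_jz_j)^2=\frac1n\E\|N_j\|_F^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:entries}, $(L_{jj}-\beta_j)^2\le|F_{jj}-\E F_{jj}|$. The right side has bounded second moment, and it tends to zero in probability by Theorem~\ref{thm:tame} and \eqref{eq:conc}. This proves the first claim. Integrating over $z_i$ gives
\[
n\,\E(\beta_jL_{ij}-F_{ij})^2=\E\big[\|a_j\|^2(\beta_j/L_{jj}-1)^2\big].
\]
This tends to zero, since $L_{jj}\ge\sqrt\mu$ and $\|a_j\|\le\sigma_+\|z_j\|$. The second claim follows. The third holds because $z_i$, $z_j$ and $N_j$ are independent.
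\end{proof}

We now construct the vector field. Fix an entry $(i,j)$ with $\epsilon n<j<i$, and let $T=o(n)$. A \emph{pattern} is a set $S$ of at most $2T+1$ cells in rows $i,\dots,d$ that contains $(i,j)$. Put $m=(g+2)(2T+1)=o(n)$.

Theorem~\ref{thm:nondeg} does not cover early columns, so we handle them by projection. Let $\Pi_k$ be the orthogonal projection onto
\[
\operatorname{span}\{a_l(\mu):(k,l)\in S,\ l\text{ early},\ \mu\in\Lambda\}.
\]
These projections depend only on the early columns of $Z$, and their ranks sum to at most $m$. Our vector fields move only $z_i,\dots,z_d$, so the projections are constant along them.

Let $\mathcal I$ be the set of triples $b=(k,l,\mu)$ with $(k,l)\in S$, $l$ late and $\mu\in\Lambda$. It has at most $m$ elements, one of which is $*=(i,j,\lambda)$. With $e_k$ denoting a coordinate vector, define
\begin{gather*}
F_b=F_{kl}(\mu),\qquad E_b=(I-\Pi_k)\,a_l(\mu)\,e_k^T,\\
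G_b=z_k^T(I-\Pi_k)a_l(\mu)-\mathbf 1_{k=l}\,\tfrac1n\tr\big((I-\Pi_k)P_k(\mu)\big).
\end{gather*}
Thus $E_b$ is a vector field that moves only $z_k$. For any field $V$, write $\partial_V$ for the derivative along $V$, and write $\delta(V)=n\langle Z,V\rangle-\operatorname{div}V$ for its Gaussian divergence. Since $P_l(\mu)$ does not depend on $z_k$ for $k\ge l$,
\begin{equation}\label{eq:divE}
\delta(E_b)=nG_b .
\end{equation}
Regard $F$ and $G$ as vectors in $\mathbb R^{\mathcal I}$, and $E$ as the linear map $y\mapsto\sum_by_bE_b$ into matrices with the Frobenius norm. Let $M=DF\circ E$, so that $M_{b'b}=\partial_{E_b}F_{b'}$. Let $M^0$ be block diagonal, with the block $(1+\mathbf 1_{k=l})\Gamma_l$ for the cell $(k,l)$. Finally, set
\[
\omega=\Big(\sum_k\|\Pi_kz_k\|^2\Big)^{1/2},\qquad\Psi_S(Z)=\|M-M^0\|+\|G\|+\omega .
\]

We need two deterministic estimates on $\mathcal D$, for derivatives in $z_i,\dots,z_d$. Column $k$ of $E(y)$ is $(I-\Pi_k)\sum_\mu A(\mu)y_{k,\mu}$, where the vector $y_{k,\mu}\in\mathbb R^d$ lists the coordinates $y_{(k,l,\mu)}$, padded with zeros. The vector $F$ consists of entries of the matrices $Z^TA(\mu)$. So Theorem~\ref{thm:tame} gives:
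\begin{equation}\label{eq:smooth}
E,\ M\text{ and their first two derivatives have operator norm at most }C.
\end{equation}
Next, let $\Delta$ be a direction with columns $\Delta_k$. Then
\[
D(F_b-G_b)(\Delta)=(\Pi_k\Delta_k)^Ta_l+(\Pi_kz_k)^TDa_l(\Delta)+\mathbf 1_{k=l}\,\tfrac1n\tr\big((I-\Pi_k)DP_k(\Delta)\big).
\]
Sum the squares over $b$. For the three terms use, respectively, $\|A\|\le C$, $\|DA(\Delta)\|_F\le C\|\Delta\|_F$, and $|\tr N|\le\sqrt n\|N\|_F$. The result is
\begin{equation}\label{eq:FG}
\|D(F-G)(\Delta)\|\le C\Big(\sum_k\|\Pi_k\Delta_k\|^2\Big)^{1/2}+C\big(\omega+\sqrt{m/n}\big)\|\Delta\|_F .
\end{equation}
In particular, $\Psi_S$ is $C$-Lipschitz in $z_i,\dots,z_d$ on the convex set $\mathcal D\cap\{\omega\le1\}$.

\begin{theorem}\label{thm:good}
For every $\eta>0$ there is $c>0$ such that $\mathbb P(\Psi_S>\eta)\le e^{-cn}$ for large $n$, uniformly in $i$, $j$ and the pattern $S$.
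\end{theorem}

\begin{proof}
Call a random variable \emph{negligible} if it has this property. We may ignore the event $Z\notin\mathcal D$. Let $E',M',G'$ be defined like $E,M,G$, with every $\Pi_k$ replaced by zero. The estimates \eqref{eq:smooth} and \eqref{eq:FG} hold for them in all directions, with $\omega=0$.

\emph{The projections.} Condition on the early columns. Then $n\omega^2$ is a $\chi^2$ variable with at most $m$ degrees of freedom, so $\omega$ is negligible. Let $J_k$ be the set of late $l$ with $(k,l)\in S$. For unit vectors $u\in\operatorname{range}\Pi_k$ and $y\in\mathbb R^{J_k}$, consider
\[
\sum_{l\in J_k}y_l\,u^TP_l(\mu)z_l .
\]
Given $z_1,\dots,z_{l-1}$, the term with index $l$ is a centered Gaussian of variance at most $\sigma_+^2y_l^2/n$. So the sum exceeds $\eta$ in absolute value with probability at most $2\exp(-n\eta^2/2\sigma_+^2)$. A union bound over $9^{2m}$ pairs $(u,y)$, and over $k$ and $\mu$, shows that $\max_{k,\mu}\|\Pi_k[a_l(\mu)]_{l\in J_k}\|$ is negligible. Hence $\|E-E'\|$ is negligible, and so is $\|M-M'\|\le C\|E-E'\|$. Also $\|G-G'\|\le C\omega+Cm/n$ is negligible.

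\emph{The vector $G'$.} Conditioning on $z_1,\dots,z_{k-1}$ gives $\E (G_b')^2\le C/n$, so $\E\|G'\|\to0$. Since $\|G'\|$ is $C$-Lipschitz on $\mathcal D$, it is negligible by \eqref{eq:conc}.

\emph{The matrix $M'$.} For unit vectors $y,y'$, the function $y'^TM'y$ is $C$-Lipschitz on $\mathcal D$. By \eqref{eq:conc} and a union bound over $9^{2m}$ pairs, $\|M'-\E M'\|$ is negligible. It remains to compute $\E M'_{b'b}$ for $b=(k,l,\mu)$ and $b'=(k',l',\mu')$.

If the two cells coincide, then $M'_{b'b}=(1+\mathbf 1_{k=l})\,a_l(\mu)^Ta_l(\mu')$, whose mean is $M^0_{b'b}$. Suppose they differ. Multiplying each $z_r$ by a sign $s_r$ preserves the law of $Z$ and multiplies $M'_{b'b}$ by $s_ks_ls_{k'}s_{l'}$. So the mean is zero unless both cells are diagonal. In that case $M'_{b'b}=z_{k'}^TNz_{k'}$ with $N=\partial_{E'_b}P_{k'}(\mu')$. If $k>k'$, then $N=0$. If $k<k'$, then $N$ is independent of $z_{k'}$, has rank at most two, and has norm at most $C\|z_k\|^2$. The mean is then $\mathcal O(1/n)$. Therefore $\|\E M'-M^0\|\le Cm/n\to0$.
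\end{proof}

\begin{theorem}\label{thm:field}
Let $\eta>0$ be sufficiently small, and let $\mathcal U_S=\{Z\in\operatorname{int}\mathcal D:\Psi_S(Z)<2\eta\}$. For large $n$ there is a vector field $V$ on $\mathcal U_S$ that moves only $z_i,\dots,z_d$, is smooth in them, and satisfies:
\begin{enumerate}
\item[(i)] $\partial_VF_{ij}(\lambda)=1$, and $\partial_VF_{kl}(\mu)=0$ for every other choice of $(k,l)\in S$ and $\mu\in\Lambda$;
\item[(ii)] $\|V\|_F\le C$ and $\partial_V\delta(V)\le n\,(1/v_j+C\eta)$, with $C$ independent of $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:nondeg}, for small $\eta$ the matrix $M$ is invertible on $\mathcal U_S$, and $\|M^{-1}-(M^0)^{-1}\|\le C\eta$. Put $y=M^{-1}e_*$ and $V=E(y)$. By \eqref{eq:smooth}, $y$ and its first two derivatives are bounded by $C$, and so is $\|V\|_F$.

For late columns, (i) is the identity $\partial_VF=My=e_*$. Column $k$ of $V$ satisfies $\Pi_kV_k=0$. So for an early $l$ with $(k,l)\in S$, we have $\partial_VF_{kl}(\mu)=V_k^Ta_l(\mu)=0$. This proves (i).

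By \eqref{eq:divE} and the product rule, $\delta(V)=n\,y^TG-\sum_b\partial_{E_b}y_b$. Hence
\[
\partial_V\delta(V)=n\,y^T\partial_VG+n\,G^T\partial_Vy-\sum_{b\in\mathcal I}\Big(D^2y_b(E_b,V)+Dy_b(\partial_VE_b)\Big).
\]
The sum has at most $m$ terms, each bounded by $C$, so it is $o(n)$. The middle term is at most $Cn\eta$, because $\|G\|<2\eta$. Since $\Pi_kV_k=0$, estimate \eqref{eq:FG} gives $\|\partial_VG-e_*\|\le C\eta$ for large $n$. So the first term is at most $n(y_*+C\eta)$. Finally,
\[
y_*=(M^{-1})_{**}\le(\Gamma_j^{-1})_{\lambda\lambda}+C\eta=1/v_j+C\eta.\qedhere
\]
\end{proof}

The next result turns the vector field into a lower bound. It holds even if the rule receives a great deal of additional information.

\begin{theorem}\label{thm:entry}
For every local rule, uniformly over $\epsilon n<j<i\le d$,
\[
n\,\E\big(\hat L_{ij}-L_{ij}(\lambda)\big)^2\ge\frac{v_j}{\beta_j(\lambda)^2}-o(1).
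\]
This remains true if the procedure for $(i,j)$ is given $x_1,\dots,x_{i-1}$ for free, and if each cell $(k,l)\ne(i,j)$ also holds the true value $L_{kl}(\lambda)$.
\end{theorem}

\begin{proof}
Suppose the bound fails by a fixed amount along a sequence of entries. Pass to a subsequence on which $v_j\to v>0$ and $\beta_j(\lambda)\to\beta$. Fix the random seed of each procedure at a value for which its mean-squared error is at most the average. Fix a small $\eta$. Enlarging $C$, Theorem~\ref{thm:field} gives $\partial_V\delta(V)\le nJ$ with $J=1/v+C\eta$.

\emph{The pattern of a run.} Let $S(Z)$ consist of $(i,j)$, the probed cells in rows $i,\dots,d$, and the cell $(l,l)$ for each probed column $l\ge i$. This is a pattern. It takes one value for a non-adaptive rule, and at most $d^{\mathcal O(T+1)}=e^{o(n)}$ values if $T=o(d/\log d)$. By Theorem~\ref{thm:good} and a union bound, the event
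\[
\Omega=\{\|Z\|\le\sqrt\gamma+2,\ \ \Psi_{S(Z)}(Z)\le\eta\}
\]
has probability tending to one.

\emph{The flow.} Fix $\tau\in\mathbb R$ and put $\theta=\tau/\sqrt n$. For $Z\in\Omega$, let $\varphi_u(Z)$ be the trajectory from $Z$ of the field $V$ belonging to $S=S(Z)$. Its speed is at most $C$ and $\Psi_S$ is $C$-Lipschitz. So for large $n$ it exists and stays in $\mathcal U_S$ for $|u|\le|\theta|$.

By \eqref{eq:entries} and Theorem~\ref{thm:field}(i), everything that the procedure sees on input $Z$ is constant along the trajectory. By induction on the probes, the procedure makes the same probes and gives the same output on input $\varphi_\theta(Z)$. This has two consequences. First, $S(\varphi_\theta(Z))=S(Z)$. Since the flow of each fixed pattern is injective, $\varphi_\theta$ is injective on $\Omega$. Second, the scaled error
\[
U_n=\sqrt n\,L_{jj}(\lambda)\big(L_{ij}(\lambda)-\hat L_{ij}\big)=\sqrt n\,\big(F_{ij}(\lambda)-L_{jj}(\lambda)\hat L_{ij}\big)
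\]
satisfies $U_n(\varphi_\theta(Z))=U_n(Z)+\tau$.

\emph{Change of variables.} Let $\xi_n=\delta(V)/\sqrt n$ on $\Omega$ and $\xi_n=0$ elsewhere. By Liouville's formula, the flow multiplies Gaussian measure locally by
\[
\exp\Big(-\int_0^\theta\delta(V)(\varphi_u(Z))\,du\Big)\ge\exp\big(-\tau\xi_n-J\tau^2/2\big).
\]
The inequality is Taylor's formula, and it holds for either sign of $\tau$. Fix $z_1,\dots,z_{i-1}$, change variables on each set $\Omega\cap\{S(Z)=S\}$, sum over $S$, and integrate over $z_1,\dots,z_{i-1}$. The images are disjoint, so for every bounded continuous $h\ge0$,
\begin{equation}\label{eq:shift}
\E\big[\mathbf 1_\Omega\,h(U_n+\tau)\,e^{-\tau\xi_n-J\tau^2/2}\big]\le\E\,h(U_n).
\end{equation}

\emph{The limit.} Taking $h=1$ and $\tau=\pm1$ shows that $\xi_n$ is tight. The sequence $U_n$ is tight by our assumption on the error, since $L_{jj}(\lambda)\to\beta$ in probability. Pass to a subsequence on which $(U_n,\xi_n)\to(U,\xi)$ in distribution. By Fatou's lemma, \eqref{eq:shift} gives
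\[
\E\big[h(U+\tau)\,e^{-\tau\xi-J\tau^2/2}\big]\le\E\,h(U)\qquad\text{for all }\tau\in\mathbb R .
\]
The choice $h=1$ shows that $\xi$ has all exponential moments, that $\E\xi=0$, and that $\E\xi^2\le J$. Now take $h(x)=R(1+\sin(x/R))$. Equality holds at $\tau=0$, so the derivative of the left side vanishes there:
\[
\E\cos(U/R)=\E\big[\xi\,R\sin(U/R)\big]\le\sqrt{J\,\E U^2}.
\]
Letting $R\to\infty$ gives $\E U^2\ge1/J$. Since $\sqrt n(L_{ij}(\lambda)-\hat L_{ij})\to U/\beta$ in distribution, Fatou's lemma gives
\[
\liminf n\,\E\big(\hat L_{ij}-L_{ij}(\lambda)\big)^2\ge\frac1{\beta^2(1/v+C\eta)}.
\]
For small $\eta$ this contradicts our assumption.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section 3.1, every local rule has $\R(\hat L)\ge\R_n^*-o(1)$, even with the additional information of Theorem~\ref{thm:entry}. Some one-probe linear rule \eqref{eq:linear} has risk $\R_n^*+o(1)$. Moreover, $\liminf\R_n^*>0$.
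\end{theorem}

\begin{proof}
We have $v_j/\beta_j(\lambda)^2\le\sigma_+^2/\lambda$, so the early columns contribute at most $\epsilon\sigma_+^2/\lambda$ to \eqref{eq:Rn}. Summing Theorem~\ref{thm:entry} over the late columns and letting $\epsilon\to0$ gives the lower bound.

Let $\hat L^\epsilon$ be the rule \eqref{eq:linear} with the minimizing weights of \eqref{eq:v} in late columns and zero weights in early columns. By Theorems~\ref{thm:nondeg} and~\ref{thm:linear}, its risk is at most $\R_n^*+\epsilon\sigma_+^2/\lambda+o(1)$. Let $\epsilon$ tend to zero slowly with $n$. The last claim follows from Theorem~\ref{thm:nondeg}.
\end{proof}

\subsection{The Optimal Error for White Data}

\begin{theorem}\label{thm:white}
If $\Sigma=I$, then both $\R_n^*$ and the risk of Algorithm~\ref{alg} converge to the value $\R^*$ in \eqref{eq:R}.
\end{theorem}

\begin{proof}
If $j/n\to t\ge0$, the spectral distribution of $K_j$ converges to the Marchenko--Pastur law $\nu_t$. Its transform $u=\int(x+\mu)^{-1}d\nu_t(x)$ satisfies $\mu=1/u-t/(1+u)$~\cite{Sil}. Subtracting this equation for two shifts $\mu$ and $\mu'$ gives
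\[
\int\frac{d\nu_t(x)}{(x+\mu)(x+\mu')}=\frac{u-u'}{\mu'-\mu}=\frac{uu'}{1-\zeta\zeta'},\qquad\text{where }\ \zeta=\frac{\sqrt t\,u}{1+u},\quad\zeta'=\frac{\sqrt t\,u'}{1+u'}.
\]
Let $t>0$. Letting $\mu'\to\mu$ shows that $\zeta<1$. The equation for $u$ also gives $\zeta+1/\zeta=(\mu+1+t)/\sqrt t$ and $\mu u=1-\sqrt t\,\zeta$. Hence $\zeta=\zeta_t(\mu)$ and $\mu u=p_t(\mu)$. It follows that $\beta_j\to\bar\beta_t$ and
\begin{equation}\label{eq:szego}
\Gamma_j(\mu,\mu')\longrightarrow\int\frac{\mu}{x+\mu}\,\frac{\mu'}{x+\mu'}\,d\nu_t=\frac{p_t(\mu)\,p_t(\mu')}{1-\zeta_t(\mu)\zeta_t(\mu')}.
\end{equation}
These limits also hold at $t=0$, and \eqref{eq:szego} extends to infinite shifts.

Let $k_\zeta(w)=1/(1-\zeta w)$ be the reproducing kernel of the Hardy space $\mathcal H^2$ of the unit disk. By \eqref{eq:szego}, the map $\mu/(x+\mu)\mapsto p_t(\mu)k_{\zeta_t(\mu)}$ from $L^2(\nu_t)$ to $\mathcal H^2$ preserves inner products. For $t>0$, use the notation of Algorithm~\ref{alg} and put
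\[
B_t(w)=\prod_{s=0}^g\frac{w-\zeta_s}{1-\zeta_sw}.
\]
The span of $k_{\zeta_0},\dots,k_{\zeta_g}$ consists of the functions $\phi=q/\prod_r(1-\zeta_rw)$ with $\deg q\le g$. Its orthogonal complement is $B_t\mathcal H^2$. Lagrange's formula gives $\phi(\zeta)=\sum_s\ell_s\phi(\zeta_s)$ for each such $\phi$. So $\sum_s\ell_sk_{\zeta_s}$ is the orthogonal projection of $k_\zeta$ onto the span, and the residual is $B_t(\zeta)B_tk_\zeta$.

The weights $w_s=\ell_sp_t(\lambda)/p_t(\lambda_s)$ therefore minimize the $L^2(\nu_t)$ norm of
\[
f_t(x)=\frac{\lambda}{x+\lambda}-w_0-\sum_{s=1}^gw_s\frac{\lambda_s}{x+\lambda_s},
\]
and with these weights, for all $\mu>0$,
\begin{equation}\label{eq:resid}
\int f_t^2\,d\nu_t=\frac{p_t(\lambda)^2B_t(\zeta)^2}{1-\zeta^2},\qquad
\int\frac{\mu f_t(x)}{x+\mu}\,d\nu_t=p_t(\lambda)p_t(\mu)\frac{B_t(\zeta)B_t(\zeta_t(\mu))}{1-\zeta\,\zeta_t(\mu)}.
\end{equation}
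Thus $v_j\to\int f_t^2d\nu_t$ for $t>0$, and dominated convergence in \eqref{eq:Rn} gives $\R_n^*\to\R^*$. As $t\to0$, the numbers $\zeta_t(\mu)/\sqrt t$ tend to the distinct limits $1/(1+\mu)$. So the weights of the algorithm are bounded over all columns. Also $\beta_j-\bar\beta_{j/n}\to0$ uniformly in $j$. Theorem~\ref{thm:linear} and dominated convergence show that the risk of the algorithm tends to $\R^*$.
\end{proof}

\section{Beyond Local Rules}

We now enlarge the class of rules in two ways. The lower bound survives a low-rank correction, and it fails once the number of probes is linear in $d$.

\begin{theorem}\label{thm:lowrank}
In the model of Section 3.1, let $\hat L$ be a local rule with bounded risk. Let $Q$ be any $d\times d$ matrix-valued function of the data with rank at most $r=o(d)$. Then $\R(\hat L+Q)\ge\R_n^*-o(1)$.
\end{theorem}

\begin{proof}
It suffices to consider subsequences on which $\R(\hat L+Q)$ is bounded, so that $\E\|Q\|_F^2=\mathcal O(d)$. Take $\hat L^\epsilon$ from the proof of Theorem~\ref{thm:main}. Let $W$ and $N$ be the matrices $L(\lambda)-\hat L^\epsilon$ and $\hat L-\hat L^\epsilon$, with all entries outside $\epsilon n<j<i$ set to zero.

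For each fixed real $\alpha$, the rule $\hat L^\epsilon+\alpha(\hat L-\hat L^\epsilon)$ is local. Theorems~\ref{thm:entry} and~\ref{thm:linear} give
\[
\E\|W-\alpha N\|_F^2\ge\E\|W\|_F^2-o(d).
\]
Since $\E\|N\|_F^2=\mathcal O(d)$, taking small $\alpha$ of both signs shows that $\E\langle W,N\rangle=o(d)$.

The matrix $W$ is the strictly lower triangle of a sum of the matrices $H$, $L(\lambda)$ and $L(\lambda_s)$, each multiplied by a bounded diagonal matrix. By Macaev's theorem~\cite{GK}, taking this triangle is bounded in the Schatten $4$-norm, uniformly in the dimension. Hence $\E\|W\|_{S_4}^2\le C\sqrt d$. H\"older's inequality gives $|\langle W,Q\rangle|\le\|W\|_{S_4}\,r^{1/4}\|Q\|_F$, so $\E\langle W,Q\rangle=o(d)$. Therefore
\[
\E\|L(\lambda)-\hat L-Q\|_F^2\ge2\,\E\langle W,L(\lambda)-\hat L-Q\rangle-\E\|W\|_F^2=\E\|W\|_F^2-o(d).
\]
Finally, $\E\|W\|_F^2/d\ge\R_n^*-\epsilon\sigma_+^2/\lambda-o(1)$, and $\epsilon$ is arbitrary.
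\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\Sigma=I$. For every $\rho\in(0,1)$ there is a non-adaptive rule with at most $\rho d$ probes and $\limsup\R(\hat L)<\R^*$.
\end{theorem}

\begin{proof}
Let $r=\lfloor\rho d/3\rfloor$. For $i>j>r$, add to the output of Algorithm~\ref{alg} the term
\[
\frac\alpha{\beta_j(\lambda)}\sum_{l\le r}H_{il}H_{jl}=\frac\alpha{\beta_j(\lambda)}\,z_i^TK_{r+1}z_j .
\]
This uses $2r+1$ probes in all. Exchangeability gives $\E[K_{r+1}\mid K_j]=\frac r{j-1}K_j$. So by Theorem~\ref{thm:linear}, with $t=j/n$, the quantity $n\beta_j(\lambda)^2\,\E(\hat L_{ij}-L_{ij}(\lambda))^2$ changes by at most
\[
-2\alpha\,\frac r{j-1}\int xf_t(x)\,d\nu_t+C\alpha^2+o(1).
\]
Comparing the coefficients of $1/\mu$ in \eqref{eq:resid} as $\mu\to\infty$ gives
\[
\int xf_t(x)\,d\nu_t=-\sqrt t\,p_t(\lambda)\,B_t(\zeta_t(\lambda))\,B_t'(0).
\]
This is nonzero, because $\lambda$ is not a node and $0$ is a simple zero of $B_t$. By continuity it has one sign and is bounded away from zero for $t\in[\rho\gamma/4,2\gamma]$. Also $r/(j-1)\ge\rho/4$. A small fixed $\alpha$ of that sign thus lowers the scaled error by a fixed amount on a fixed fraction of the entries.
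\end{proof}

\section{Gain per Exact Factor}

Formula \eqref{eq:R} determines how quickly the error can fall as more factorizations are computed. In this section we let $n\to\infty$ first and $g\to\infty$ second. Let $\mathsf K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and put
\[
q(r)=\exp\Big(-\frac{\pi\,\mathsf K(\sqrt{1-r^2})}{2\,\mathsf K(r)}\Big).
\]
We use the solution of Zolotarev's problem for the disk~\cite{NT}. For $[x,y]\subset(-1,1)$, consider the least value of $\max_{[x,y]}|B|$ over Blaschke products $B$ of degree $g$. It is attained with distinct zeros in $(x,y)$, and its $g$th root tends to $q\big((y-x)/(1-xy)\big)$.

\begin{theorem}\label{thm:rate}
Let $\Sigma=I$, $\gamma<1$ and $0\le\lambda_-<\lambda_+\le\infty$. Then
\[
\lim_{g\to\infty}\Big(\inf_{\lambda_1,\dots,\lambda_g}\ \sup_{\lambda_-<\lambda<\lambda_+}\sqrt{\R^*}\Big)^{1/g}=q\left(\frac{\zeta_\gamma(\lambda_-)-\zeta_\gamma(\lambda_+)}{1-\zeta_\gamma(\lambda_-)\zeta_\gamma(\lambda_+)}\right).
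\]
Suppose also that $\lambda_+<\infty$. For each $g$, let $\hat L^{(g)}$ be a \textit{pi}Cholesky fit of degree less than $g$ on any $g$ fixed nodes, and let $\mathcal E_g=\sup_{\lambda_-<\lambda<\lambda_+}\liminf_n\R(\hat L^{(g)})^{1/2}$. Then
\[
\limsup_{g\to\infty}\mathcal E_g^{1/g}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac{\lambda_++(1-\sqrt\gamma)^2}{\lambda_-+(1-\sqrt\gamma)^2}.
\]
\end{theorem}

\begin{proof}
Each Blaschke factor in \eqref{eq:R} is the hyperbolic tangent of a difference of two values of
\[
\operatorname{artanh}\zeta_t(\mu)=\frac14\log\frac{\mu+(1+\sqrt t)^2}{\mu+(1-\sqrt t)^2}.
\]
The $\mu$-derivative of this function is negative, and its absolute value increases with $t\in(0,1]$. So $|B_t(\zeta_t(\lambda))|$ is nondecreasing in $t$. By \eqref{eq:szego}, $p_t^2/(1-\zeta_t^2)\le p_t$. Hence $\R^*\le\frac\gamma2B_\gamma(\zeta_\gamma(\lambda))^2$, and the extremal zeros for $t=\gamma$ give the upper bound on the limit. Conversely, fix $\gamma'<\gamma$ and a compact subinterval of $(\lambda_-,\lambda_+)$. On that subinterval, $\R^*\ge c\,B_{\gamma'}(\zeta_{\gamma'}(\lambda))^2$, with $c>0$ independent of $g$ and of the nodes. Apply the cited result, then let $\gamma'\to\gamma$ and let the subinterval grow.

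For the second claim, consider only the diagonal. The fit is linear in the samples, so Theorem~\ref{thm:linear} gives
\[
\mathcal E_g^2\ge\sup_{\lambda_-<\lambda<\lambda_+}\ \frac1\gamma\int_0^\gamma\big(\bar\beta_t(\lambda)-\pi_t(\lambda)\big)^2dt,
\]
where each $\pi_t$ is a polynomial of degree less than $g$. Let $c_g(t)$ be the $g$th Chebyshev coefficient of $\bar\beta_t$ on $[\lambda_-,\lambda_+]$. It is also the coefficient of $\bar\beta_t-\pi_t$, so $\frac1\gamma\int_0^\gamma|c_g(t)|\,dt\le2\mathcal E_g$.

Suppose $\limsup\mathcal E_g^{1/g}<\theta<(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\sum_g\theta^{-g}|c_g(t)|<\infty$ for almost every $t$. For these $t$, the function $\bar\beta_t$ extends analytically to the Bernstein ellipse of parameter $1/\theta$. For $t$ near $\gamma$, this ellipse contains $-(1-\sqrt t)^2$. But $\bar\beta_t^2$ has a square-root branch point there, which is a contradiction.
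\end{proof}

For example, take $\gamma=1/4$ and the range $(0,1)$. The argument of $q$ is about $0.301$, so the optimal rate is about $0.077$ per exact factor. Here $\kappa=5$, so the polynomial rate is at least $0.38$. On the whole range $(0,\infty)$, the optimal rate is $q(1/2)\approx0.134$.

\section{Conclusions \& Future Work}

On Gaussian data in the proportional limit, the best local interpolation of Cholesky factors is entrywise and linear. For white data, a column-dependent change of variable and scaling, together with the use of $H$ as an extra sample, turns \textit{pi}Cholesky into an optimal local rule. Its error is given by \eqref{eq:R}.

Several questions remain. For white data, the probe threshold is exact for non-adaptive rules, but a factor of $\log d$ separates our bounds for adaptive rules. Apart from low-rank corrections and the free information in Theorem~\ref{thm:entry}, our model does not let entries share intermediate results. It therefore gives no lower bound on the running time of general algorithms. We have also measured the error of the factor only. It would be useful to obtain corresponding results for the hold-out error, and for correlated or non-Gaussian features.

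\end{document}
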